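# A Lower Bound on Overfitting of Mutual Information with Application to Co-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian bound for co-clustering pays for the number of clusters $m$ twice, once for the choice of cluster assignments and once for the range of the log loss. We ask whether the two payments can be necessary at the same time, and show that they can. For an $n\times n$ co-occurrence matrix with $n\ge m^2$ and $N\ge n\ln m$ observations, the smallest possible slack of a generalization bound on the mutual information between clusters is $(\ln m)^{3/2-o(1)}\sqrt{n/N}$. The hard matrices are built from locally decodable codes.

More generally, we give a sharper bound that adapts to the information captured by the co-clustering, and prove that it is optimal among all bounds up to a factor $(\ln m)^{o(1)}$. We also show that no constant number of observations per row makes normalized mutual information reliable.

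## 1 Introduction

Information-theoretic co-clustering (Dhillon et al., 2003) scores a partition of the rows and columns of a co-occurrence matrix by the mutual information between row and column clusters. The partition is chosen on the same data that score it, so the score is optimistic. The subject of this work is how large the optimism can be.

Let $p$ be a distribution over $[n_1]\times[n_2]$ and let $\hat p$ be the empirical distribution of an i.i.d. sample $S$ of size $N$. A co-clustering $h$ is a pair of maps $h_i:[n_i]\to[m_i]$, where $m_i\le n_i$. It turns $p$ into a table $p_h$ over pairs of clusters, with mutual information $I(p_h)$. We write

$$m=\min(m_1,m_2),\qquad M=m_1m_2,\qquad \varepsilon=\frac{n_1\ln m_1+n_2\ln m_2}{N}.$$

The best predictor that factors through $h$ has log loss $H(X_1)+H(X_2)-I(p_h)$. Seldin and Tishby (2009) bounded the loss of an empirical predictor of this form. For hard assignments their result reads as follows.

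**Theorem 1** (Seldin and Tishby, 2009, theorem 8). *With probability at least $1-\delta$, for all $h$, the smoothed predictor $\tilde p_h$ satisfies*

$$-\mathbb E_p\ln\tilde p_h\le -I(\hat p_h)+\sqrt{\varepsilon'/2}\,\ln M+R. \tag{1}$$

*Here $\varepsilon'\le\varepsilon+[M\ln(N+1)+\sum_i m_i\ln n_i+\ln(3/\delta)]/N$, and $R$ consists of terms that concern the two marginals and a term of order $\sqrt{\varepsilon'}\ln(1/\varepsilon')$.*

For a large square matrix the middle term of (1) is of order $(\ln m)^{3/2}\sqrt{n/N}$. A factor $\sqrt{\ln m}$ pays for the choice of a cluster by each row, and a factor $\ln m$ pays for the range of the loss. There is reason to doubt that the two should multiply, because the loss is determined by the table that the assignments themselves produce. A cluster label holds $\ln m$ nats. It can record about $\ln m$ decisions worth one nat each, or one decision worth $\ln m$ nats, and neither gives more than $\ln m\sqrt{n/N}$. To approach (1), a label has to record nearly $\ln m$ decisions *each* worth nearly $\ln m$ nats.

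We show that this is possible. Our main result, theorem 7, is that for co-clusterings with information at most $J$ the optimal slack of a generalization bound is

$$\min\big\{J,\ \sqrt{J\varepsilon\ln m}\big\}$$

up to a factor $(\ln m)^{o(1)}$. The lower bound applies to every function of the sample, so it cannot be avoided by smoothing, bias correction, or a different prior. The upper bound replaces the factor $\ln M$ in (1) by $\sqrt{J\ln m}$, for the information rather than for the loss of one particular predictor.

Earlier work does not decide the question. Seldin and Tishby (2010), Agrawal (2020), and Adams et al. (2024) extend or sharpen the underlying bound on KL-divergence. Shamir et al. (2010) give upper bounds for one-sided clustering. Gao et al. (2015) show that the term $n\ln m$ is necessary in block models, but under the squared loss. Under independence $I(\hat p_h)\le D(\hat p_h\|p_h)$, so the optimism is only of order $\varepsilon$; Gerencsér and Harangi (2019) found its sharp analogue on regular trees. We know of no earlier lower bound of larger order than $\ln m\sqrt{n/N}$ for large matrices.

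Our construction draws on conditional disclosure of secrets (Gertner et al., 2000). Its instance for the Hadamard code is close to the amortized protocol of Applebaum and Arkis (2018), and the use of private information retrieval to shorten such protocols is due to Liu, Vaikuntanathan, and Wee (2017). Briët et al. (2017) related locally decodable codes (Katz and Trevisan, 2000) to failures of uniform convergence for smooth functions on the cube.

## 2 Continuity of Mutual Information

We begin by converting a bound on KL-divergence into a bound on mutual information. For a table $\mu$ with marginals $\mu_1,\mu_2$, let $\imath_\mu=\ln\frac{\mu}{\mu_1\mu_2}$, so that $I(\mu)=\mathbb E_\mu\imath_\mu$. Expanding the logarithms shows that for $\nu\ll\mu$

$$I(\nu)=\mathbb E_\nu\imath_\mu+D(\nu\|\mu)-D(\nu_1\|\mu_1)-D(\nu_2\|\mu_2). \tag{2}$$

Define $V(x)=2x\,[1+\ln(1+m/x)]$, with $V(0)=0$. The function $V(x)$ increases and $V(x)/x^2$ decreases.

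**Theorem 2.** *For any tables $\mu,\nu$ over $[m_1]\times[m_2]$, with $J=\max\{I(\mu),I(\nu)\}$:*

$$|I(\nu)-I(\mu)|\le 2\sqrt{V(J)\,D(\nu\|\mu)}. \tag{3}$$

The proof combines a second moment bound in the style of Wong and Shen (1995) with integration along a great circle, which Liu et al. (2023) used for conditional entropy.*Proof.* Take a positive table $\mu$ and write $\imath=\imath_\mu$ and $I=I(\mu)$. Then $\mathbb E e^{-\imath}=1$ and $\mathbb E e^{\imath}=\sum\mu(c_1|c_2)\mu(c_2|c_1)\le m$. The function $\varphi(x)=e^{-x}-1+x\ge0$ therefore has $\mathbb E\varphi(\imath)=I$. It satisfies

$$x^2\le(2+x_+)\varphi(x),\qquad \varphi(x)e^{x_+/2}\le\varphi(x)+e^x.$$

For $x\le0$ the first inequality is $\varphi(x)\ge x^2/2$ and the second is trivial. For $x>0$ they follow from $e^{-x}\ge\frac{2-x}{2+x}$ and $\varphi(x)\le x\le e^{x/2}$. Jensen's inequality under the distribution $\varphi(\imath)\mu/I$ gives

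$$\mathbb E\imath^2\le 2I+2I\ln\frac{\mathbb E[\varphi(\imath)e^{\imath_+/2}]}{I}\le V(I). \tag{4}$$

If $I=0$, then $\imath=0$ and $\mathbb E\imath^2\le V(I)$ holds trivially.

Now let $\mu,\nu$ be positive and let $\xi=\arccos\sum\sqrt{\mu\nu}$. Let $\psi_t$, for $0\le t\le\xi$, be the unit-speed arc on the sphere from $\sqrt\mu$ to $\sqrt\nu$, and put $\mu_t=\psi_t^2$. By Cauchy–Schwarz and (4),

$$\Big|\frac{d}{dt}I(\mu_t)\Big|=2\Big|\sum\dot\psi_t\psi_t\,\imath_{\mu_t}\Big|\le2\sqrt{V(I(\mu_t))}.$$

Thus $\min\{I(\mu_t),J\}$ is Lipschitz with constant $2\sqrt{V(J)}$, and $|I(\nu)-I(\mu)|\le2\xi\sqrt{V(J)}$. By continuity this holds for all tables. Finally, $e^{-D(\nu\|\mu)/2}\le\cos\xi\le e^{-\xi^2/2}$, where the first inequality is Jensen's. Hence $\xi^2\le D(\nu\|\mu)$. $\square$

## 3 Information Switches

The lower bounds rest on a label that can turn its dependence on each of $k$ other variables on or off.

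A **$(k,L)$-switch of size $(\alpha,\beta)$** consists of a uniform random element $\omega$ of a finite set $\Omega$, maps $A_\sigma:\Omega\to[\alpha]$ for $\sigma\in\{0,1\}^k$, and maps $B_j:\Omega\to[\beta]$ for $j\in[k]$, such that

$$\ln\frac{P\{A_\sigma=a,\ B_j=b\}}{P\{A_\sigma=a\}\,P\{B_j=b\}}=L\sigma_j \tag{5}$$

whenever the numerator is positive. In particular, $I(A_\sigma;B_j)=L\sigma_j$.

The quantity that matters below is $L\sqrt k$, and the obvious constructions keep it small. Suppose that $\omega$ is a tuple of independent variables and that all $A_\sigma$ and $B_j$ are sub-tuples. Then $I(A_\sigma;B_j)=\langle a_\sigma,b_j\rangle$ for vectors with $\|a_\sigma\|^2\le\ln\alpha$ and $\|b_j\|^2\le\ln\beta$. Averaging over a uniform $\sigma$,

$$\frac{kL}{2}=\mathbb E\Big\langle a_\sigma,\sum_j(2\sigma_j-1)b_j\Big\rangle\le\sqrt{k\ln\alpha\ln\beta}.$$

So $L\sqrt k\le2\ln m$ for such switches of size $(m,m)$. Codes are not subject to this limit.

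Let $E:\mathbb F_q^k\to\mathbb F_q^\ell$ be a linear code. A set $T\subseteq[\ell]$ *recovers* $j$ if there are coefficients $\lambda_z$ with $\sum_{z\in T}\lambda_zE(x)_z=x_j$ for all $x$.

**Theorem 3.** *If every $j\in[k]$ has $s$ disjoint recovery sets, there is a $(k,s\ln q)$-switch of size $(q^\ell,q^\ell)$ with $|\Omega|=q^{2\ell}$.*

*Proof.* Let $\omega=(u,v)$ be uniform on $\mathbb F_q^\ell\times\mathbb F_q^\ell$. Given $\sigma$, let $f=E(1-\sigma_1,\dots,1-\sigma_k)$ and

$$A_\sigma=(v_z+f_zu_z)_{z\in[\ell]}.$$

For each of the $s$ recovery sets $T$ of $j$, fix a point $z_T\in T$ and include in $B_j$ the values

$$\sum_{z\in T}\lambda_zv_z\qquad\text{and}\qquad u_z-u_{z_T}\quad(z\in T\setminus\{z_T\}).$$

The sets are disjoint, so $B_j$ has at most $\ell$ coordinates.

Both maps are linear. The ratio in (5) is therefore $q^d$, where $d$ is the dimension of the intersection of the spans of their coordinate functionals. A functional $\sum_z\gamma_z(v_z+f_zu_z)$ lies in the span of $B_j$ exactly when two conditions hold.

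1. Its $v$-part is in that span. That is, $\gamma$ vanishes outside the recovery sets and equals $\gamma_T\lambda_z$ on each $T$, for some scalars $\gamma_T$.
2. The coefficients of its $u$-part sum to zero on each $T$. That is, $0=\gamma_T\sum_{z\in T}\lambda_zf_z=\gamma_T(1-\sigma_j)$.

If $\sigma_j=1$, the $s$ scalars are free. If $\sigma_j=0$, they all vanish. Hence $d=s\sigma_j$. $\square$

**Theorem 4.** *For every sufficiently large $m$ there is a $(k,L)$-switch of size $(\alpha,\alpha)$ with $|\Omega|=\alpha^2$, $2^k\alpha\le\sqrt m$, $L\le\ln m$, and*

$$\min\{k,L\}\ge\frac{\ln m}{\rho},\qquad \rho=\exp O\big(\sqrt{\ln\ln m\cdot\ln\ln\ln m}\big)=(\ln m)^{o(1)}. \tag{6}$$

*Proof.* We use the Reed–Muller code of polynomials of degree at most $q-2$ in $t$ variables over $\mathbb F_q$. Its length is $\ell=q^t$ and its dimension is $k=\binom{q-2+t}{t}\ge(q/2t)^t$. Take as the message the values at $k$ points that determine the polynomial.

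Since $\sum_{y\in\mathbb F_q}y^i=0$ for $0\le i\le q-2$, every codeword sums to zero on every line. The lines through a point, with that point removed, are thus disjoint recovery sets for it. There are at least $q^{t-1}$ of them, so theorem 3 gives a switch with $\alpha=q^\ell$ and $q^{t-1}\ln q\le L\le\ln\alpha$.

Let $\Lambda=\ln m$ and $t=\lceil\sqrt{\ln\Lambda/\ln\ln\Lambda}\,\rceil$. Let $q$ be the largest power of two with $q^{t+1}\le\Lambda/4$, which is at least 4 for large $m$. Then $\ln(2^k\alpha)\le2\ell\ln q\le\Lambda/2$. By maximality $q^{t+1}>\Lambda/(8\cdot2^t)$, so both $k$ and $L$ are at least $\Lambda/\rho$ with $\rho=8q^2(4t)^t$. Both $\ln q$ and $t\ln(4t)$ are $O(\sqrt{\ln\Lambda\ln\ln\Lambda})$. $\square$

## 4 Optimal Generalization Bounds for Co-clustering

### 4.1 Definitions

A *bound* is any real function $\Gamma(S,h)$.

- It is *valid* if for every $p$, with probability at least $3/4$, $\Gamma(S,h)\le I(p_h)$ for all $h$ simultaneously.
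- It is *$\tau$-accurate at level $J$* if $P\{\Gamma(S,h)>I(p_h)-\tau\}>3/4$ for every $p$ and every fixed $h$ with $I(p_h)\le J$.

The *optimal slack* $\tau^*(J)$ is the infimum of the $\tau$ for which a valid $\tau$-accurate bound exists. Since $I(p_h)\le\ln m$, the level $J=\ln m$ places no restriction on $h$.

### 4.2 An Upper Bound

**Theorem 5.** *Let $\bar\varepsilon=2\varepsilon+2[M\ln2+\ln(1/\delta)]/N$ and $G(x)=\max\{0,\,x-2\sqrt{\bar\varepsilon V(x)}\}$. With probability at least $1-\delta$, for all $h$:*

$$I(p_h)-4\sqrt{\bar\varepsilon\,V(I(p_h))}\ \le\ G(I(\hat p_h))\ \le\ I(p_h). \tag{7}$$

*Proof.* Agrawal (2020) proves that an empirical distribution on $M$ points satisfies $\mathbb Ee^{tD(\hat p_h\|p_h)}\le(1-t/N)^{-(M-1)}$ for $0\le t<N$. Take $t=N/2$. Markov's inequality and a union bound over the $e^{N\varepsilon}$ co-clusterings give $D(\hat p_h\|p_h)\le\bar\varepsilon$ for all $h$, with probability at least $1-\delta$.

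Write $I=I(p_h)$ and $\hat I=I(\hat p_h)$. If $\hat I\le I$, the right inequality is immediate, and the left follows from (3) and $V(\hat I)\le V(I)$. If $\hat I>I$, the right inequality follows from (3). The left follows from $G(\hat I)\ge G(I)$, where $G$ is nondecreasing because $V(x)/x^2$ decreases. $\square$

The second paragraph of the proof uses only a bound on KL-divergence. It therefore applies to soft assignments too, with the right-hand side of inequality (24) of Seldin and Tishby (2009) in place of $\bar\varepsilon$.

### 4.3 From Switches to Co-occurrence Matrices

**Theorem 6.** *Take a $(k,L)$-switch with $k\ge16$, $L\ge1$, $2^k\alpha\le m_1$, and $k\beta<m_2$. Let $n\le n_1$ be a positive multiple of $2^k|\Omega|$. Then for all $w\in(0,1]$ and $J\ge wL$:*

$$\tau^*(J)\ge\tau:=\frac{L}{64}\min\Big\{w,\ \sqrt{\frac{wnk}{N}}\Big\}. \tag{8}$$

*Proof.* We use $n$ rows, divided into blocks of $2^k$. Each row $r$ has a type $\omega_r\in\Omega$. The type is constant within a block, and all types occur equally often. The columns are the pairs $(j,b)\in[k]\times[\beta]$ and one further column $*$. All other rows and columns have probability zero.

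An assignment $\theta$ of a word $\theta_r\in\{0,1\}^k$ to each row is *balanced* if it uses every word once in each block. Put $\eta=\frac18\min\{1,\sqrt{nk/(wN)}\}$, so that $\tau=wL\eta/8$. For a balanced $\theta$ define

$$p^\theta\big(r,(j,B_j(\omega_r))\big)=\frac{w}{nk}\big[1+\eta(2\theta_{rj}-1)\big],\qquad p^\theta(r,*)=\frac{1-w}{n}.$$

Let $p^0$ be given by the same formula with $\eta=0$. By balance, $p^\theta$ is a distribution with the same column marginal as $p^0$. Bounding KL-divergence by $\chi^2$-divergence gives

$$D(p^\theta\|p^0)\le w\eta^2. \tag{9}$$

Let $h^\theta$ send row $r$ to the cluster $(\theta_r,A_{\theta_r}(\omega_r))$ and keep the columns in use separate. The next two lemmas show that there are many such co-clusterings, each of which is good only for its own distribution.

**Lemma 1.** *Let $\theta,\theta'$ be balanced and differ in a fraction $\Delta$ of their $nk$ bits. Let $\nu$ be the table of $p^\theta$ under $h^{\theta'}$, and let $I_0=wL(1+\eta)/2$. Then*

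$$0\le I(\nu)-(I_0-wL\eta\Delta)\le w\eta^2.$$

**Lemma 2.** *There is a set $\Theta$ of at least $e^{nk/16}$ balanced assignments, any two of which have $\Delta\ge1/4$.*

*Proof of Lemma 1.* Let $\mu$ be the table of $p^0$ under $h^{\theta'}$. Under $p^0$ and outside column $*$, the variables $\omega_r$, $\theta'_r$, and $j$ are independent and uniform. By (5), $\imath_\mu=L\sigma_j$ on the cells $((\sigma,a),(j,b))$ in the support of $\mu$. On column $*$ we have $\imath_\mu=0$. Half of the bits of each assignment are ones, so

$$\mathbb E_\nu\imath_\mu=\frac{wL}{nk}\sum_{r,j}\theta'_{rj}\big[1+\eta(2\theta_{rj}-1)\big]=\frac{wL}{2}\big[1+\eta(1-2\Delta)\big].$$

Now apply (2). We have $\nu_2=\mu_2$. By data processing and (9), $0\le D(\nu\|\mu)-D(\nu_1\|\mu_1)\le w\eta^2$. $\square$

*Proof of Lemma 2.* There are $((2^k)!)^{n/2^k}\ge2^{nk}e^{-n}$ balanced assignments. By Hoeffding's inequality, a Hamming ball of radius $nk/4$ has at most $2^{nk}e^{-nk/8}$ points. A greedy packing thus has at least $e^{nk/8-n}\ge e^{nk/16}$ members. $\square$

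We now complete the proof of theorem 6. Fix $\theta\in\Theta$. By lemma 1, the information of $h^\theta$ under $p^\theta$ lies between $I_0$ and $wL\le J$. For every other $\theta'\in\Theta$, the information of $h^{\theta'}$ under $p^\theta$ is at most

$$I_0-wL\eta/4+w\eta^2\le I_0-\tau,$$

since $\eta\le1/8\le L/8$.

Suppose that $\Gamma$ is valid and $\tau$-accurate at level $J$. Under $p^\theta$, with probability greater than $1/2$, the assignment $\theta$ is the only $\theta'\in\Theta$ with $\Gamma(S,h^{\theta'})>I_0-\tau$. Hence $\theta$ can be identified from $S$ with error probability below $1/2$.

However, for $\theta$ uniform on $\Theta$, (9) gives $I(\theta;S)\le Nw\eta^2\le nk/64$. By Fano's inequality (Cover and Thomas, 1991), the error probability is at least

$$1-\frac{nk/64+\ln2}{nk/16}\ge\frac12,$$

a contradiction. $\square$

The proof uses validity only on the family $\{p^\theta\}$, on which $H(X_1)+H(X_2)$ is constant. Subtracting an upper bound on log loss from this constant gives a lower bound on $I(p_h)$. So (8) also limits every guarantee on log loss of the kind in (1), whichever smoothing it uses.

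### 4.4 The Optimal Slack

**Theorem 7.** *Let $m$ be sufficiently large, $M\le n_1\ln m_1+n_2\ln m_2$, and $1/m\le J\le\ln m$. Put $\Phi=\min\{J,\sqrt{J\varepsilon\ln m}\}$. For every $N$ we have $\tau^*(J)\le20\,\Phi$, and:*

*(a) If $\ln\max(m_1,m_2)\le\sqrt m$, then $\tau^*(J)\ge\Phi/(200\rho^{3/2})$, with $\rho=(\ln m)^{o(1)}$ as in (6).*

*(b) If $\ln m_2\ge(\ln m_1)^2$ and $n_1\ln m_1\ge n_2\ln m_2+M$, then $\tau^*(J)\ge c\,\Phi$ for an absolute constant $c>0$.*

*Proof.* For the upper bound, apply theorem 5 with $\delta=1/5$. The assumptions give $\bar\varepsilon\le4\varepsilon$ and $V(J)\le6J\ln m$, so the slack in (7) is at most $20\sqrt{J\varepsilon\ln m}$. It is also at most $J$, because $G\ge0$.

For (a), assume by symmetry that $n_1\ln m_1\ge N\varepsilon/2$. Take $g=\lfloor\ln m_1/\ln m\rfloor$ independent copies of the switch of theorem 4. Let the new $A$ list the $A$-values of all the copies, and let the new $B$-maps be the $gk$ maps of the individual copies. This is a $(gk,L)$-switch of size $(\alpha^g,\alpha)$ on $\alpha^{2g}$ points. It fits theorem 6, since

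$$2^{gk}\alpha^{2g}\le m^g\le m_1\le n_1,\qquad gk\alpha<\sqrt m\cdot\sqrt m\le m_2.$$

The largest admissible $n$ is at least $n_1/2$, and $gk\ge\ln m_1/(2\rho)$. Hence $ngk\ge N\varepsilon/(8\rho)$. With $w=J/\ln m$, (8) gives

$$\tau^*(J)\ge\frac1{64\rho}\min\Big\{J,\ \sqrt{\frac{J\varepsilon\ln m}{8\rho}}\Big\}\ge\frac{\Phi}{200\rho^{3/2}}.$$

For (b), let $k=\lfloor\frac12\log_2m_1\rfloor$ and let $\omega_0,\dots,\omega_k$ be independent and uniform on $\mathbb Z_{2^k}$. Put

$$A_\sigma=\omega_0+\sum_{j:\sigma_j=0}\omega_j,\qquad B_j=(\omega_i)_{i\ne j}.$$

The variable $A_\sigma$ is uniform. It is a function of $B_j$ if $\sigma_j=1$, and it is independent of $B_j$ otherwise. This is a $(k,k\ln2)$-switch of size $(2^k,2^{k^2})$. We have $4^k\le m_1$ and $k2^{k^2}<2^k|\Omega|=2^{k(k+2)}\le m_2\le n_1$. Both $k$ and $L$ are of order $\ln m$, so (8) with $w=J/\ln m$ and $n\ge n_1/2$ gives the claim. $\square$

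For $n_1=n_2=n\ge m^2$, $m_1=m_2=m$, and $N\ge n\ln m$, part (a) answers the question of the introduction:

$$\tau^*(\ln m)=(\ln m)^{3/2-o(1)}\sqrt{n/N}. \tag{10}$$

Part (b) covers one-sided clustering ($m_2=n_2$) of tall matrices, where the rate is then determined up to a constant.

The slack reflects actual overfitting of the empirical score. For a fixed $h$ we have $\mathbb ED(\hat p_h\|p_h)\le M/N$. By (3) and Markov's inequality, $|I(\hat p_h)-I(p_h)|<t_0$ with probability at least $7/8$, for some $t_0=O(\ln m\sqrt{M/N})$. If $I(\hat p_h)-t$ is a valid bound, it is therefore $(t+t_0)$-accurate, and $t\ge\tau^*(\ln m)-t_0$. The term $t_0$ is negligible compared with (10) when $n\ge m^2$.

### 4.5 Normalized Mutual Information

The score is often divided by $\ln m$, so that it lies in $[0,1]$. A rate of $\ln m\sqrt{n/N}$ would make the normalized score reliable with a constant number of observations per row. Because of the factor $\rho$, (10) alone does not exclude this at a fixed accuracy. Codes with more recovery sets do.

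**Theorem 8.** *Let $m_1=m_2=m$ and $n_1=n_2=n$. Suppose that a linear code over $\mathbb F_q$ has dimension $k\ge16$, length $\ell\le\ln m/(3\ln q)$, and at least $\gamma\ell$ disjoint recovery sets for each message symbol, where $\gamma\ln m\ge6$. Then for all $N\le nk/2$:*

$$\tau^*(\ln m)\ge\frac{\gamma}{384}\ln m.$$

*Proof.* Repeat the codeword until $\frac16\ln m\le\ell\ln q\le\frac13\ln m$, which preserves $\gamma$. Theorem 3 gives a switch with $\frac\gamma6\ln m\le L\le\ln m$ and $2^k|\Omega|\le q^{3\ell}\le m$. Apply theorem 6 with $w=1$ and at least $n/2$ rows. $\square$

Efremenko (2009) constructs linear codes over a fixed field, of length $\exp\exp O(\sqrt{\ln k\ln\ln k})$, in which each message symbol is recovered from a random triple of positions, each position being uniformly distributed. A maximal disjoint family of these triples has at least $\ell/9$ members, since otherwise a random triple would avoid their union with positive probability. Theorem 8 thus applies with $\gamma=1/9$. For every constant $a$ and all large $m$, even $(\ln\ln m)^a$ observations per row leave a constant slack in the normalized score.

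### 4.6 Finding a Good Co-clustering

So far we have asked how well the information of a co-clustering can be certified. We now show that the extra factor $\ln m$ also affects the search for a good one, at least when the signal is weak.

Let $J^*=\max_hI(p_h)$. Since $G$ is nondecreasing, (7) shows that a maximizer of $I(\hat p_h)$ has true information at least $J^*-4\sqrt{\bar\varepsilon V(J^*)}$. Under the standing assumptions of theorem 7 with $J=J^*$, it captures half of $J^*$ with probability at least $4/5$ once $\varepsilon\le J^*/(1600\ln m)$. No algorithm improves on this order in general.

**Theorem 9.** *Let $K$ be sufficiently large, $m_1=m_2=n_2=K^2$, $n_1=n$ a multiple of $K^K$, and $J=16(\ln K-2)/K$. Suppose that for every $p$ with $J^*\ge J$ an algorithm returns, with probability at least $1/2$, a co-clustering with $I(p_h)\ge J/2$. Then $N\ge c\,n(\ln m)^2/J$ for an absolute constant $c>0$.*

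*Proof.* The columns are pairs $(j,b)\in[K]^2$. Row $r$ has a type $\omega_r\in[K]^K$, and all types occur equally often. Under $p^0$, the row $r$ and the index $j$ are independent and uniform, and the column is $(j,\omega_{rj})$. For $\theta\in[K]^n$, let $e^\theta$ be the same distribution with $j=\theta_r$. Put $w=16/K$ and $p^\theta=(1-w)p^0+we^\theta$.

Label row $r$ by $(\theta_r,\omega_{r\theta_r})$. The label equals the column with probability at least $w$ under $p^\theta$. Under the product of the marginals this probability is at most $17/K^2$, which bounds the mass of any column. By data processing, $J^*\ge w\ln(wK^2/17)-w\ge J$.

Now fix any $h$. Separating the columns can only increase its information, so assume that they are separate. Let $\mu=p^0_h$ and $\nu=e^\theta_h$. The $K$ coordinates of the type are independent, hence $I(\mu)\le(\ln m)/K=\frac w8\ln K$. Also $e^{\imath_\mu}\le K$. The ratio $(x\ln x-x+1)/(x-1)^2$ is decreasing and is at least $(\ln K-1)/K$ at $x=K$. Therefore

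$$\mathbb E_\mu e^{\imath_\mu}\le1+\frac{K}{\ln K-1}I(\mu)\le5.$$

By (2) and the change of measure inequality $\mathbb E_\nu\imath_\mu\le D(\nu\|\mu)+\ln\mathbb E_\mu e^{\imath_\mu}$, we get $I(\nu)\le2D(\nu\|\mu)+\ln5$. Mutual information is convex for a fixed row marginal, so

$$I(p^\theta_h)\le w\big[\tfrac18\ln K+2D(\nu\|\mu)+\ln5\big].$$

For large $K$, reaching $J/2$ thus requires $D(\nu\|\mu)\ge\frac18\ln K$.

Let $\theta$ be uniform. Then $\nu$ is the empirical distribution of $n$ independent cells $Z_r$ whose average law is $\mu$. For each possible value $\nu'$, the inequality of arithmetic and geometric means gives $\mathbb E\prod_r\frac{\nu'}{\mu}(Z_r)\le1$. Hence $P\{\nu=\nu'\}\le e^{-nD(\nu'\|\mu)}$. A fixed $h$ therefore reaches $J/2$ with probability at most $(n+1)^MK^{-n/8}\le K^{-n/10}$.

Finally, $I(\theta;S)\le N\chi^2(p^\theta\|p^0)\le16wN$. Applying data processing to the event that the algorithm succeeds gives

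$$\frac12\cdot\frac n{10}\ln K-\ln2\le16wN.$$

Since $w=J/(\ln K-2)$, this proves the claim. $\square$

## 5 Discussion

We determined the optimal slack of generalization bounds for co-clustering up to a factor $(\ln m)^{o(1)}$, and up to a constant in an unbalanced regime. The cost of the assignments and the range of the log loss do multiply. The result describes worst-case growth with $m$; the codes in our construction pay off only for very large numbers of clusters.

Two questions remain open. The first is whether the factor $\rho$ can be removed. In particular, the number of observations per row needed for a fixed normalized accuracy is only known to lie between $(\ln\ln m)^{\omega(1)}$ and $O(\ln m)$. By theorem 8, an upper bound of $(\ln m)^{o(1)}$ for every fixed accuracy would force linear codes over a fixed field with $\Omega(\ell)$ disjoint recovery sets to have superpolynomial length. We know of no such lower bound for these codes.

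The second concerns the search for a good co-clustering when the signal is strong. The co-clusterings in theorem 6 are not global maximizers of mutual information, and theorem 9 treats a weak signal only. We have not determined whether the global maximizer of the empirical score can overfit at the rate (10).
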